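\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\amin}{a_{\min}}
\newcommand{\splug}{s^{\mathrm{plug}}}

\title{Comparing Shot Counts: Short Proofs of the\\
Variance Bounds for Quantum Kernel Acquisition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entries of a quantum kernel matrix are estimated from a limited number of
measurement shots. Xu, Li, Zeng, Paisley and Zhao (2026) bound the variance
saved by distributing these shots optimally, and the variance lost when the
distribution is computed from a warm-up estimate. We derive both bounds by
comparing two allocations entry by entry.
\textbf{First, the oracle bound.} We prove their main theorem,
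$\rho\le 2m/(N+1)$ for kernel ridge regression with $m$ nonzero coefficients,
in its exact form and with its equality case. The proof uses no gradient
formula, Lagrange multiplier or Cauchy--Schwarz inequality.
\textbf{Second, the plug-in bound.} One resolvent identity and a scalar moment
bound replace the derivative tensors and the matrix Bernstein inequality of the
original argument. The plug-in theorem was stated informally and needs two
corrections: its constant can be larger than announced, and off-diagonal
entries equal to $0$ or $1$ can add a square-root term. We prove the corrected
theorem and show by example that both corrections are necessary.
\end{abstract}

\section{Introduction}

A quantum kernel method \citep{havlicek} trains a classical learner, such as
kernel ridge regression (KRR) or a support vector machine (SVM), on the matrix
$K$ of fidelities between $N$ encoded inputs. The learner never sees $K$
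exactly. Each of its $M=N(N+1)/2$ upper-triangular entries is the success
probability of a circuit, and a budget of $B$ circuit runs, or \emph{shots},
must be shared among them.

Active Quantum Kernel Acquisition (AQKA), due to \citet{aqka}, chooses the shot
counts $s_p$ of the pairs $p=(i,j)$, $i\le j$, to minimize the first-order
variance of a loss $\mathcal L$:
\begin{equation}
\Var(s):=\sum_p\frac{a_p}{s_p},\qquad
a_p:=g_p^2K_p(1-K_p),\qquad
g_p:=\frac{\partial\mathcal L}{\partial K_p}.
\label{eq:var}
\end{equation}
Two theorems support the method. Their Theorem~1 compares the optimal
allocation with the uniform one. It is reached through a gradient computation,
the Karush--Kuhn--Tucker (KKT) conditions and two uses of Cauchy--Schwarz.
Their Theorem~2 compares an estimated allocation with the optimal one. Its
five-step proof draws on a derivative-tensor bound from a separate Taylor
analysis and on matrix concentration. We show that most of these tools can be
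dropped.

\paragraph{Our contribution.}
We work throughout with the following immediate consequence of \eqref{eq:var}.
For any $c>0$,
\begin{equation}
s_p\ge c\,s'_p\ \text{ whenever } a_p>0
\quad\Longrightarrow\quad
\Var(s)\le \Var(s')/c .
\label{eq:compare}
\end{equation}
Our Theorems~1--3 are numbered as in \citet{aqka}, and all proofs are in
Appendix~A.
\begin{enumerate}
\item \textbf{The oracle bound at full strength} (Theorem~\ref{thm:oracle}).
Changing an entry that joins two points with zero coefficients does not change
the KRR solution. Moving the shots of all such entries to the others gives the
bound. The same move gives the SVM bound (Theorem~\ref{thm:svm}).

\item \textbf{A rigorous plug-in bound} (Theorem~\ref{thm:plugin}).
We show that each pair receives nearly its optimal number of shots, and apply
\eqref{eq:compare}. Under the estimates on which the original proof relies,
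this gives the original inequality with its original constant.

\item \textbf{The limits of the plug-in bound}
(Propositions~\ref{prop:constant} and~\ref{prop:sqrt}).
We determine the worst-case growth of its constant with $N$, and show that the
informal statement is false if read literally. These two results are not used
in proving the theorems.
\end{enumerate}

\section{Background}

\paragraph{Kernels and measurements.}
A fidelity kernel matrix has entries $K_{ij}=|\langle\phi_i|\phi_j\rangle|^2$
for unit vectors $\phi_1,\dots,\phi_N$. It is positive semidefinite (PSD), its
entries lie in $[0,1]$, and $K_{ii}=1$. A shot on pair $p$ returns a
$\mathrm{Bernoulli}(K_p)$ variable, independently of all other shots.

\paragraph{Notation.}
An \emph{allocation} is a real vector $s\ge0$ with $\sum_ps_p\le B$, where
$B>0$. A pair is \emph{active} if $a_p>0$, and we assume that some pair is
active. Inactive pairs contribute $0$ to \eqref{eq:var}, while an active pair
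with $s_p=0$ contributes $\infty$. We put
\[
v_p:=K_p(1-K_p),\qquad w_p:=\sqrt{a_p}=|g_p|\sqrt{v_p},\qquad Z:=\sum_pw_p .
\]
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Varying $K_p$
means moving in the direction $E_p$, where $E_{ij}=e_ie_j^\top+e_je_i^\top$ for
$i<j$ and $E_{ii}=e_ie_i^\top$. In both cases $\|E_p\|=1$.

\paragraph{Kernel ridge regression.}
For labels $y\in\mathbb R^N$ and a ridge $\lambda>0$, let
$A=(K+\lambda I)^{-1}$, $\alpha=Ay$ and $\beta=A\alpha$. The training loss is
$\mathcal L(K)=\|y-K\alpha\|^2=\lambda^2\|\alpha\|^2$. The next lemma is needed
only for the plug-in analysis.

\begin{lemma}[Size and stability of the KRR gradient]\label{lem:grad}
The derivative of $\mathcal L$ at $K$ in a symmetric direction $E$ is
$g[E]=-2\lambda^2\beta^\top E\alpha$. If $\hat g[E]$ is the same derivative at
another PSD matrix $\hat K$, then
\[
|g_p|\le2\lambda\|\alpha\|^2\le\frac{2\|y\|^2}{\lambda},
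\qquad
\bigl|\hat g[E]-g[E]\bigr|\le\frac{6\|y\|^2}{\lambda^2}\,\|\hat K-K\|\,\|E\| .
\]
\end{lemma}

\section{Method: Comparing Allocations}

\subsection{The Optimal Allocation}

The minimizer of \eqref{eq:var} is the classical allocation of \citet{neyman}.
It is found by completing a square.

\begin{proposition}[Neyman allocation]\label{prop:neyman}
For any weights $a_p\ge0$, not all zero, the unique allocation minimizing
$\Var$ is $s_p^\star=Bw_p/Z$. Its variance is $\Var_\star=Z^2/B$.
\end{proposition}

\subsection{Optimal versus Uniform Allocation}

Let $\Var_{\mathrm{unif}}$ be the variance of the allocation $s_p=B/M$.

\begin{theorem}[Oracle bound]\label{thm:oracle}
For weights as in Proposition~\ref{prop:neyman},
\[
\rho:=\frac{\Var_\star}{\Var_{\mathrm{unif}}}=\frac{Z^2}{M\sum_pa_p}\le1,
\]
and $\rho=1$ exactly when all $a_p$ are equal. For KRR, suppose that $\alpha$
vanishes outside a set $S$ of $m$ indices. Then $g$ vanishes outside the set
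$\mathcal P_S$ of pairs meeting $S$, we have $|\mathcal P_S|=m(2N-m+1)/2$, and
\[
\rho\le\frac{|\mathcal P_S|}{M}=\frac{m(2N-m+1)}{N(N+1)}\le\frac{2m}{N+1}.
\]
\end{theorem}

The reason is visible in the equation $(K+\lambda I)\alpha=y$. An entry outside
$\mathcal P_S$ is only ever multiplied by zero, so the shots spent on it can be
given to $\mathcal P_S$. The proof also shows that the ratio $|\mathcal P_S|/M$
can be achieved from knowledge of $S$ alone.

\section{Theoretical Discussion}

\paragraph{Estimating the weights.}
Since $K$ is unknown, AQKA begins with a warm-up. Given a warm-up budget
$B_w\ge M$, measure every pair $s_w=\lfloor B_w/M\rfloor$ times and let $\bar K$
be the symmetric matrix of sample means. Its PSD projection $\hat K$ is obtained
by replacing the negative eigenvalues with zero. With $\hat g$ the KRR gradient
at $\hat K$, set
\[
\Delta_w:=\|\hat K-K\|,\quad
\hat v_p:=\max\{\hat K_p(1-\hat K_p),0\},\quad
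\hat w_p:=|\hat g_p|\sqrt{\hat v_p},\quad
\splug_p:=\frac{B\hat w_p}{\sum_q\hat w_q}.
\]
The positive part is needed for the square root to make sense, because
projection can move entries out of $[0,1]$.

\paragraph{The cost of estimation.}
Let $n$ be the number of active pairs, $\amin$ their smallest weight, and
$G=\max_p|g_p|$. Define
\[
\mu:=\lambda G\max\{1,N/n\},\qquad
D:=\frac1Z\sum_{i<j:\ K_{ij}\in\{0,1\}}|g_{ij}| .
\]
Thus $D=0$ unless two feature states are orthogonal or agree up to phase.

\begin{theorem}[Plug-in bound]\label{thm:plugin}
Let $K$ be a fidelity kernel matrix and let $C_K\ge3\mu(1+\lambda)\|y\|^2$. On
the event $\Delta_w\le\lambda^3\amin/(2C_K)$,
\begin{equation}
\Var(\splug)\le\Var_\star
\Bigl(1+\frac{2C_K\Delta_w}{\lambda^3\amin}+\frac32D\sqrt{\Delta_w}\Bigr).
\label{eq:plugin}
\end{equation}
Moreover, $\mathbb E[\Delta_w]\le10\sqrt{NM/B_w}$.
\end{theorem}

Lemma~\ref{lem:grad} gives $\mu\le2N\|y\|^2$, so $C_K$ can always be chosen as a
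function of $N$, $\lambda$ and $\|y\|$ alone. When $D=0$, Markov's inequality
shows that $\Var(\splug)/\Var_\star\to1$ in probability once
$B_w\gg C_K^2N^3/(\lambda^6\amin^2)$. This is the threshold of \citet{aqka}, who
leave $C_K$ implicit, without their factor $\log N$.

\paragraph{Relation to the original statement.}
\citet{aqka} assume $\|K\|\le\kappa$ and $\|y\|_\infty\le1$, and assert the
multiplier $1+3C_K\Delta_w/(\lambda^3\amin)$ on the same event. Their appendix
obtains $C_K=16(\kappa+\lambda)\|y\|^2$, with a warning that a factor $\sqrt N$
may be missing. That derivation uses the estimate $G\le4/\lambda$. It also bounds
$\sum_p\hat w_p$ through relative errors, which are defined only on active
pairs.

If $G\le4/\lambda$, all off-diagonal pairs are active and $N\ge3$, then
$\mu\le4$ and $D=0$. As $\kappa\ge1$, their constant is then admissible in
Theorem~\ref{thm:plugin}, and their bound follows with $2$ in place of $3$. The
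next section examines what happens without these conditions.

\section{Worst-Case Examples}

\subsection{The Size of the Constant}

\begin{proposition}[Worst-case constant]\label{prop:constant}
\leavevmode
\begin{enumerate}
\item[(a)] If $D=0$ and $\|y\|_\infty\le1$, then $\mu\le6N$. Hence
Theorem~\ref{thm:plugin} holds with $C_K=18N(1+\lambda)\|y\|^2$.
\item[(b)] Let $\lambda=1$ and $y=\mathbf 1$. For infinitely many $N$ there is a
fidelity kernel with $\|K\|\le6$ and $D=0$ such that, for arbitrarily large
$s_w$, some warm-up outcome of positive probability has
$\Delta_w\le1000\,\amin/N^2$ and $\Var(\splug)=\infty$.
\end{enumerate}
\end{proposition}

In the setting of (b), any valid constant must exceed $N^2/2000$, and (a)
supplies $36N^2$. The original order $(\kappa+\lambda)\|y\|^2$ is only
$O(N^{3/2})$ here, even after multiplication by $\sqrt N$. The gap arises
because coordinates of $\alpha$ and of $\beta$ can both have size $\sqrt N$.

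\subsection{Orthogonal Feature States}

\begin{proposition}[The square-root term is necessary]\label{prop:sqrt}
Take the one-qubit states $|0\rangle,|1\rangle,|+\rangle,|-\rangle$, labels
$y=\mathbf 1$ and any $\lambda>0$. For each even $s_w\ge4$, some warm-up outcome
of positive probability has $\Delta_w=2/s_w$ and
\[
\Var(\splug)/\Var_\star=1+\bigl(\tfrac12+o(1)\bigr)\sqrt{\Delta_w}
\qquad(s_w\to\infty).
\]
\end{proposition}

For this kernel, no constant gives a bound linear in $\Delta_w$. Projection
makes a noiseless entry appear noisy, and the allocator spends shots on it.
Computing the Bernoulli factor from $\bar K$ removes the effect
(Appendix~\ref{app:plugin}).

\section{Related Work}

\paragraph{Shot allocation for kernels.}
The framework, the KRR gradient formula, Theorems~\ref{thm:oracle}
and~\ref{thm:svm}, and the form of Theorem~\ref{thm:plugin} are due to
\citet{aqka}. For SVMs, \citet{miroszewski} derives a Neyman allocation, proves
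$\rho\le1$ by Cauchy--Schwarz and gives consistency results for an adaptive
scheme. \citet{aqkagp} treat Gaussian process regression. They obtain the
optimum by a Lagrangian argument and use the resolvent identity to bound
prediction error. We know of no other proof of the finite-sample plug-in bound
for KRR.

\paragraph{Kernel error under shot noise.}
The logarithm-free rate $\mathbb E\|\bar K-K\|=O(\sqrt{N/s_w})$ is known
\citep{gentinetta}. To keep the paper self-contained we derive it by the
textbook net argument \citep[Chapter~4]{vershynin}.

\paragraph{Classical sampling theory.}
Proposition~\ref{prop:neyman} goes back to \citet{neyman}. \citet{stuart} proved
it by Cauchy--Schwarz, and the sum-of-squares expression for the excess variance
that we use is standard \citep[Chapter~5A]{cochran}. The comparison
\eqref{eq:compare} is also familiar: it underlies the nearly optimal sampling
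probabilities of \citet{drineas}. The unreliability of Neyman allocations
estimated from small pilots is studied by \citet{cai} and \citet{yamin}.
Proposition~\ref{prop:constant}(b) uses the well-known failure caused by a zero
pilot variance.

\section{Discussion and Limitations}

\paragraph{What has been simplified.}
Table~\ref{tab:tools} lists the tools replaced. The earlier proof of
Theorem~\ref{thm:oracle} was already short once its prerequisites were in place,
so the saving there lies mainly in those prerequisites. For
Theorem~\ref{thm:plugin}, we perturb $w_p$ rather than $a_p$. Shot counts are
proportional to $w_p$, so \eqref{eq:compare} applies directly, and inactive
pairs are covered by the same estimate.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two sets of proofs.}
\label{tab:tools}
\begin{tabular}{lll}
\toprule
Claim & \citet{aqka} & This paper\\
\midrule
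Optimal allocation & KKT conditions, convexity & completing a square\\
Support of $g$ & gradient formula & $\alpha$ does not change\\
Bounds on $\rho$ & Cauchy--Schwarz, twice & optimality and \eqref{eq:compare}\\
Stability of weights & derivative-tensor bound & one resolvent identity\\
Plug-in variance & inverse-square-root expansion & \eqref{eq:compare}\\
Warm-up error & matrix Bernstein & scalar moment bound on a net\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Scope.}
Like the original theorems, ours concern the surrogate \eqref{eq:var} with real
shot counts. They do not address test accuracy or the multi-round algorithm with
exploration. Our examples refute an inequality asserted for every outcome in an
event; they do not describe typical outcomes. We have not determined the best
order of $C_K$ when $D>0$.

\section{Conclusion}

The variance guarantees for AQKA follow from counting the shots that active
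pairs receive. Sparsity lets each of them receive $M/|\mathcal P_S|$ times its
uniform share, and an accurate warm-up gives each of them almost its optimal
share. The first fact proves the oracle theorem as stated. The second proves the
plug-in theorem, with two necessary corrections.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:grad} (KRR gradient)}

Differentiating $(K+\lambda I)\alpha=y$ in the direction $E$ gives
$\dot\alpha=-AE\alpha$. Hence
\[
g[E]=2\lambda^2\alpha^\top\dot\alpha=-2\lambda^2\beta^\top E\alpha
=-2\lambda^2\,y^\top AAEA\,y .
\]
The first bound follows from $\|A\|\le1/\lambda$. The matrix
$\hat A=(\hat K+\lambda I)^{-1}$ also has norm at most $1/\lambda$, so
$\hat A-A=\hat A(K-\hat K)A$ has norm at most $\|\hat K-K\|/\lambda^2$. Replace
the three factors $A$ by $\hat A$ one at a time. Each replacement changes the
value by at most $2\|y\|^2\|\hat K-K\|\|E\|/\lambda^2$. \qed

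\subsection{Proof of Proposition~\ref{prop:neyman} (Neyman allocation)}

Let $c=Z/B$. An allocation of finite variance has $s_p>0$ on every active pair,
and expanding the squares gives
\[
\Var(s)=\frac{Z^2}{B}+\sum_{p:\,s_p>0}\frac{(w_p-cs_p)^2}{s_p}
+c^2\Bigl(B-\sum_ps_p\Bigr).
\]
The last two terms are nonnegative, and both vanish exactly when $s=s^\star$.
\qed

\subsection{Proof of Theorem~\ref{thm:oracle} (Oracle bound)}

Since $\Var_{\mathrm{unif}}=(M/B)\sum_pa_p$, Proposition~\ref{prop:neyman} gives
the formula for $\rho$. It also gives $\rho\le1$, with equality exactly when
$s^\star$ is uniform, that is, when all $a_p$ are equal.

If $p\notin\mathcal P_S$, then $E_p\alpha=0$, so $(K+tE_p+\lambda I)\alpha=y$.
The solution and the loss are therefore constant for $|t|<\lambda$, and $g_p=0$.
Now divide the budget equally among the pairs in $\mathcal P_S$. Every active
pair receives $M/|\mathcal P_S|$ times its uniform share, so \eqref{eq:compare}
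gives $\Var_\star\le(|\mathcal P_S|/M)\Var_{\mathrm{unif}}$. Finally,
$|\mathcal P_S|=mN-\binom m2=m(2N-m+1)/2$, which is at most $mN$. \qed

\subsection{Proof of Theorem~\ref{thm:plugin} (Plug-in bound)}
\label{app:plugin}

Write $\Delta=\Delta_w$ and set
\[
\epsilon_1:=\frac{3\mu\|y\|^2\Delta}{2\lambda^3\amin},\qquad
\epsilon_2:=\frac{G^2\Delta}{\amin},\qquad
\epsilon:=\epsilon_1+\epsilon_2 .
\]
Lemma~\ref{lem:grad} gives $G^2\le(\mu/\lambda)(2\|y\|^2/\lambda)$. On the
stated event we therefore have
\begin{equation}
\epsilon\le\frac{(\frac32+2\lambda)\mu\|y\|^2\Delta}{\lambda^3\amin}
\le\frac{2C_K\Delta}{3\lambda^3\amin}\le\frac13 .
\label{eq:eps}
\end{equation}

\textbf{Step 1: Error in $w_p$.}
Since $\hat v_p\le1/4$,
\[
|\hat w_p-w_p|\le d_p+r_p,\qquad
d_p:=\tfrac12|\hat g_p-g_p|,\qquad
r_p:=|g_p|\,\bigl|\sqrt{\hat v_p}-\sqrt{v_p}\bigr| .
\]
Apply Lemma~\ref{lem:grad} to $E_p$ and to
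$\sum_p\mathrm{sign}(\hat g_p-g_p)E_p$. The latter matrix has entries in
$[-1,1]$, hence norm at most $N$. We obtain $d_p\le3\|y\|^2\Delta/\lambda^2$ and
$\sum_pd_p\le3N\|y\|^2\Delta/\lambda^2$. As $w_p\le G/2$, an active pair has
$w_p=a_p/w_p\ge2\amin/G$, and so $Z\ge2n\amin/G$. By the definition of $\mu$,
\begin{equation}
d_p\le\epsilon_1w_p\ \text{ for active }p,\qquad \sum_pd_p\le\epsilon_1Z .
\label{eq:d}
\end{equation}

The function $x\mapsto\max\{x(1-x),0\}$ is $1$-Lipschitz, so
$|\hat v_p-v_p|\le\Delta$. For an active pair this gives
$r_p\le|g_p|\Delta/\sqrt{v_p}=w_p\,g_p^2\Delta/a_p$. On the diagonal $r_p=0$,
because $\hat K\succeq\bar K$ forces $\hat K_{ii}\ge1$. Any other inactive pair
has either $g_p=0$, so that $r_p=0$, or $K_p\in\{0,1\}$, so that
$r_p\le|g_p|\sqrt\Delta$. Thus
\begin{equation}
r_p\le\epsilon_2w_p\ \text{ for active }p,\qquad
\sum_pr_p\le\bigl(\epsilon_2+D\sqrt\Delta\bigr)Z .
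\label{eq:r}
\end{equation}

\textbf{Step 2: Comparison of shot counts.}
By \eqref{eq:d} and \eqref{eq:r}, every active pair has
$\hat w_p\ge(1-\epsilon)w_p>0$, while
$\sum_q\hat w_q\le(1+\epsilon+D\sqrt\Delta)Z$. Hence
$\splug_p\ge s_p^\star(1-\epsilon)/(1+\epsilon+D\sqrt\Delta)$ on active pairs.
By \eqref{eq:compare} and $\epsilon\le1/3$,
\[
\frac{\Var(\splug)}{\Var_\star}\le\frac{1+\epsilon+D\sqrt\Delta}{1-\epsilon}
\le1+3\epsilon+\frac32D\sqrt\Delta .
\]
With \eqref{eq:eps}, this proves \eqref{eq:plugin}.

\textbf{Step 3: Warm-up error.}
Let $W=\bar K-K$. Since $K\succeq0$, no eigenvalue of $\bar K$ is below
$-\|W\|$. Hence $\|\hat K-\bar K\|\le\|W\|$ and $\Delta\le2\|W\|$.

Let $\mathcal N$ be a maximal $\frac14$-separated subset of the unit sphere.
Comparing the volumes of balls of radii $\frac18$ and $\frac98$ gives
$|\mathcal N|\le9^N$. Moving a unit vector $x$ to its nearest point in
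$\mathcal N$ changes $x^\top Wx$ by at most $\|W\|/2$. Therefore $\|W\|\le2Q$,
where $Q:=\max_{x\in\mathcal N}|x^\top Wx|$.

Hoeffding's lemma states that $\mathbb Ee^{u(b-\mathbb Eb)}\le e^{u^2/8}$ for
every real $u$ and every random variable $b\in[0,1]$ \citep{hoeffding}. Applying
it to each shot in $x^\top Wx=\sum_{i<j}2x_ix_jW_{ij}$ gives
$\mathbb Ee^{\pm\theta x^\top Wx}\le e^{\theta^2/(4s_w)}$ for unit $x$. By
Jensen's inequality, for $\theta>0$,
\[
e^{\theta\,\mathbb EQ}\le2\cdot9^Ne^{\theta^2/(4s_w)}\le e^{3N+\theta^2/(4s_w)} .
\]
Taking $\theta=\sqrt{12Ns_w}$ yields $\mathbb EQ\le\sqrt{3N/s_w}$. Since
$s_w\ge B_w/(2M)$, we conclude that
$\mathbb E\Delta\le4\sqrt{6NM/B_w}\le10\sqrt{NM/B_w}$. \qed

\paragraph{Using the unprojected Bernoulli factor.}
Suppose that $\hat v_p$ is replaced by $\bar K_p(1-\bar K_p)$. This vanishes
whenever $v_p=0$, so $r_p=0$ on all inactive pairs. The PSD matrix
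$\hat K-\bar K$ has diagonal entries $\hat K_{ii}-1\le\Delta$, so all its
entries have modulus at most $\Delta$, and $|\bar K_p-K_p|\le2\Delta$. The proof
then applies with $\epsilon_2$ doubled. It gives \eqref{eq:plugin} without the
term in $D$, for every fidelity kernel and every
$C_K\ge6\mu(1+\lambda)\|y\|^2$.

\subsection{Proof of Proposition~\ref{prop:constant} (Worst-case constant)}

For $i\ne j$, Lemma~\ref{lem:grad} gives
$g_{ij}=-2\lambda^2(\beta_i\alpha_j+\beta_j\alpha_i)$.

\textbf{Part (a).}
Let $S$ be the support of $\alpha$ and $m=|S|$. We have
$\lambda\|\alpha\|^2\le\alpha^\top y\le\|\alpha\|_1\le\sqrt m\,\|\alpha\|$, so
$\lambda G\le2\lambda^2\|\alpha\|^2\le2m$. As $m\le N$, it suffices to show that
$m\le3n$.

Otherwise $m\ge2n+2\ge4$, and two distinct indices $i,j\in S$ lie in no active
pair. Since $D=0$, the gradient vanishes on every off-diagonal pair containing
$i$ or $j$. The pairs containing $i$ give $\beta_l=-c\alpha_l$ for all $l\ne i$,
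where $c=\beta_i/\alpha_i$. For $l\in S\setminus\{i,j\}$ we then get
$0=g_{jl}=4\lambda^2c\,\alpha_j\alpha_l$. So $c=0$ and $\beta=0$, which
contradicts $\alpha\ne0$.

\textbf{Part (b).}
Let $N=k^2+2$ with $k\ge3$. Take $\phi_1=e_1$, $\phi_2=e_2$ and
\[
\phi_j=k^{-1/2}(e_1+e_2)+\sqrt{1-2/k}\;e_j\qquad(3\le j\le N).
\]
Their kernel $K^0$ has $K^0_{12}=0$, $K^0_{1j}=K^0_{2j}=1/k$ and
$K^0_{jl}=4/k^2$ for distinct $j,l\ge3$. In particular
$\|K^0-I\|_F^2\le20$, so $\|K^0\|<6$.

On vectors of the form $(kx,kx,z,\dots,z)$, the matrix $K^0+I$ acts by
\[
(x,z)\mapsto\bigl(2x+z,\ 2x+(6-4/k^2)z\bigr),
\]
and $y$ has coordinates $(1/k,1)$. As $k\to\infty$, the coordinates of $\alpha$
tend to $(-1,2)/10$ and those of $\beta$ tend to $(-8,6)/100$. Hence
$g_{12}/N\to-4/125$. Fix $k$ so large that $g_{12}^2>N^2/1000$ and the four
coordinates have the signs of their limits. Then no off-diagonal $g_{ij}$
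vanishes at $K^0$.

The $\phi_j$ are linearly independent. For small $t>0$, their Gram matrix
therefore stays positive definite when its $(1,2)$ and $(2,1)$ entries are
changed to $\sqrt t$. So $K=K^0+tE_{12}$ is a fidelity kernel with $D=0$ and
$\|K\|\le6$. As $t\to0$, the ratio $a_{12}/t$ tends to $g_{12}(K^0)^2$, and all
other off-diagonal weights tend to positive limits. Thus
$\amin=a_{12}\ge tN^2/1000$ for small $t$.

If $k^2$ divides $s_w$, the outcome $\bar K=K^0$ has positive probability. On
this outcome $\hat K=K^0$ and $\Delta_w=t$, and the active pair $(1,2)$ has
$\splug_{12}=0$. \qed

\subsection{Proof of Proposition~\ref{prop:sqrt} (Square-root term)}

Here $K_{12}=K_{34}=0$ and the other four off-diagonal pairs have $K_p=1/2$. Put
$h=1/(2s_w)$ and $u=(1,1,-1,-1)^\top$. With positive probability each of these
four pairs records $s_w/2+1$ successes, and then
\[
\bar K=(K+h\mathbf 1\mathbf 1^\top)-h\,uu^\top .
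\]
The matrix in parentheses is PSD and annihilates $u$, so it equals $\hat K$.
Hence $\Delta_w=4h$.

The vector $y=\mathbf 1$ is an eigenvector of both $K$ and $\hat K$, so each of
$g$ and $\hat g$ is a nonzero constant off the diagonal. The optimal allocation
gives $B/4$ to each of the four active pairs. The plug-in weights are
proportional to $\sqrt{1/4-h^2}$ on these pairs, to $\sqrt{h(1-h)}$ on $(1,2)$
and $(3,4)$, and are zero on the diagonal. Therefore
\[
\frac{\Var(\splug)}{\Var_\star}
=1+\frac{2\sqrt{h(1-h)}}{4\sqrt{1/4-h^2}}
=1+(1+o(1))\sqrt h ,
\]
and $\sqrt h=\frac12\sqrt{\Delta_w}$. \qed

\subsection{The SVM Bound}

Let $y\in\{\pm1\}^N$ and let $K$ be positive definite. The loss is now the dual
optimum
\[
f^*(K)=\max\Bigl\{\sum_i\eta_i-\frac12\sum_{i,j}y_iy_j\eta_i\eta_jK_{ij}
\ :\ \eta\in[0,C]^N,\ y^\top\eta=0\Bigr\}.
\]
Its maximizer $\eta^*$ is unique by strict concavity. The strict complementarity
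assumed by \citet{aqka} is not needed.

\begin{theorem}[Oracle bound for SVM]\label{thm:svm}
If $\eta^*$ has $m_{\mathrm{sv}}$ nonzero coordinates, then
\[
\rho\le\frac{m_{\mathrm{sv}}(m_{\mathrm{sv}}+1)}{N(N+1)} .
\]
\end{theorem}

\begin{proof}
We first recall the usual envelope argument \citep{danskin}. Replacing $K$ by
$K+tE_{ij}$ adds $tq(\eta)$ to the objective, where $q(\eta)$ is a constant
multiple of $\eta_i\eta_j$. If $\eta^t$ is a maximizer of the new objective,
then
\[
tq(\eta^*)\le f^*(K+tE_{ij})-f^*(K)\le tq(\eta^t).
\]
Compactness of the feasible set and uniqueness of $\eta^*$ give
$\eta^t\to\eta^*$ as $t\to0$. So $g_{ij}=q(\eta^*)$, and only the
$m_{\mathrm{sv}}(m_{\mathrm{sv}}+1)/2$ pairs inside the support of $\eta^*$ can
be active. Divide the budget equally among them and apply \eqref{eq:compare}.
\end{proof}

\end{document}
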